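# The Price of Delay: Limits of Exploration After a Least-Squares Roll-In in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In delayed exploration (DEXR), a greedy exploitation policy starts each episode and hands control to an explorer with probability $p$ per step. Its stated guarantee in linear MDPs is $\tilde O(d^3H^4/(p\epsilon^2))$. We ask how far this can be improved by keeping the ridge-regression exploiter and allowing an arbitrary explorer. Suppose that rewards are known, $d$ and $H$ exceed an absolute constant, and $\epsilon$ is polynomially small. For $p\le 1/H$ and every ridge parameter $\lambda\in(0,1]$, we show that $\tilde\Theta((d^2H^3+dH^4)/(p\epsilon^2))$ episodes are necessary and sufficient to make the exploitation policies $\epsilon$-optimal on average. The $dH^4$ term is necessary even for an explorer that knows the MDP. If any policy may be returned, the answer is $\tilde\Theta(d^2H^3/(p\epsilon^2))$ whenever $p\le1/H$ or $\lambda\ge1/H$.

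## 1 Introduction

Many reinforcement learning (RL) agents keep two policies, one that exploits and one that explores. DEXR (Anonymous) runs them in sequence. The exploiter moves the agent towards a promising region, and the explorer continues from there. Both learn from all the data.

The analysis of DEXR credits only the episodes in which the explorer acts from the first step. These make up a fraction $p$ of the run, which puts a factor $1/p$ in the bound. This factor could be an artifact of the analysis. The other episodes also produce data, and the explorer can influence where they go. Greedy policies are drawn to overestimates, so a few noisy samples might lure the exploiter into a region that needs exploring. A lower bound has to rule out every such strategy. We therefore ask: *with the best possible explorer, how efficient can delayed exploration be?*

**Our contributions.** We keep the exploiter of DEXR, with any ridge parameter $\lambda\in(0,1]$. The lower bounds assume that $d,H$ exceed a constant and that the number of episodes $K$ exceeds a polynomial in $d,H,1/p,1/\lambda$.

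- If $p\le1/H$ or $\lambda\ge1/H$, every explorer and output rule has worst-case error $\Omega(\sqrt{d^2H^3/(pK)})$. The full minimax cost of learning is thus multiplied by $1/p$.
- If $p\le1/H$, there is one MDP on which the exploiter has regret $\Omega(\sqrt{dH^4K/p})$, even when the explorer knows that MDP.
- With known rewards, a simple explorer matches both bounds up to logarithms in these ranges. For $p\le 1/H$, the DEXR episode bound can therefore be improved by a factor $\tilde\Theta(d\min\{d,H\})$ and by no more.

Sections 2 and 3 cover earlier work and the model. Section 4 describes the hard instances, Section 5 states the results, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Works

Jin et al. (2020) proved regret $\tilde O(\sqrt{d^3H^4K})$ for linear MDPs. Without delay, the minimax rate is $\tilde\Theta(\sqrt{d^2H^3K})$, by the lower bound of Zhou et al. (2021) and the algorithm of He et al. (2023). Our first instance builds on the chain of hypercube problems of Zhou et al. More recently, Zhang et al. (2026) gave gap-dependent lower bounds for a class of optimistic algorithms. None of these bounds involves a roll-in.

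Failures of greedy learning are studied for bandits by Banihashem et al. (2023) and Slivkins et al. (2025), and for $\epsilon$-greedy RL by Dann et al. (2022). Our second instance uses the familiar fact that one unlucky sample can make a greedy learner abandon an arm. In those works, exploration is absent or follows a fixed rule. Here it is arbitrary and may manipulate the greedy learner. This is closer to teaching by reinforcement (Zhang et al., 2021), although our explorer chooses only actions.

Our upper bound adapts the analysis of Hy-Q (Song et al., 2023), which splits the regret of greedy fitted Q-iteration into errors on good offline data and errors on its own trajectories. We also use the least-squares potential of Lai & Wei (1982) and the information bound on adaptive selection of Russo & Zou (2016).

## 3 Preliminaries

**Linear MDPs.** The action set is finite, the horizon is $H$, and initial states are drawn independently from a distribution $\nu$. There are features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ such that
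$$\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\mu_h,\qquad r_h(s,a)=\phi(s,a)^\top\vartheta_h\in[0,1].$$
Here $\|\vartheta_h\|^2\le d$ and $\sum_i\|\mu_h^{(i)}\|_{\rm TV}^2\le d$, where a probability measure has norm 1. Write $J(\pi)=\mathbb E_\nu V_1^\pi$ and $J^\star=\max_\pi J(\pi)$.

**The exploiter.** In episode $k$, the exploiter uses a *fit* to the first $\tau_k$ episodes. Starting from $V^k_{H+1}=0$,
$$w_h^k=\arg\min_w\ \lambda\|w\|^2+\sum_{\tau\le\tau_k}\big(\phi(s_h^\tau,a_h^\tau)^\top w-r_h^\tau-V_{h+1}^k(s_{h+1}^\tau)\big)^2,$$
$$Q_h^k=\mathrm{clip}_{[0,H]}(\phi^\top w_h^k),\qquad V_h^k=\max_aQ_h^k(\cdot,a).$$
The policy $\pi_k$ is greedy for $Q^k$, with ties broken by a fixed order on actions.

**The protocol.** Delays $L_k$ are independent, with $\Pr(L_k=i)=p(1-p)^i$ for $i\ge0$. The policy $\pi_k$ acts at steps $h\le L_k$, and the explorer acts afterwards. An episode is *free* if $L_k=0$. The explorer is any randomized, history-dependent rule. It knows $\phi$, the rewards and all parameters.

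Our results hold for both update schedules of the DEXR paper. In its Algorithm 1, $\tau_k=k-1$. In its Algorithm 2, $\tau_k+1$ is the last free episode before $k$, and $\tau_k=0$ if there is none.

**Criteria.** After $K$ episodes the explorer returns a deterministic Markov policy $\hat\pi$, possibly chosen at random. We study
$$\mathrm{Err}=\mathbb E[J^\star-J(\hat\pi)],\qquad \mathrm{Reg}=\mathbb E\sum_{k=1}^K[J^\star-J(\pi_k)].$$
The DEXR guarantee is derived from a bound on $\mathrm{Reg}$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $d,H,K,1/\lambda$.

## 4 Gated Corridors

Both lower bounds use the same frame. For a constant $\delta\le1/100$, put
$$N=\lceil pK/\delta\rceil,\quad m=\lfloor\delta H\rfloor,\quad \ell=\lfloor d/8\rfloor,\quad R=H-2m-1.$$
The action set is $\{\pm1\}^\ell$.

1. The initial state is $\mathsf{fork}$ or $\mathsf{side}$, with equal probability. At $\mathsf{fork}$, an action means *in* if its first coordinate is $+1$, and *out* otherwise. At $\mathsf{side}$, every action means out.
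2. Out leads to the absorbing state $\mathsf{safe}$. In leads to $\mathsf{hub}$.
3. There are $m$ *stages*. At step $2j$, for $j\le m$, the hub sends the agent to a random *room*. At step $2j+1$, the room sends it to $\mathsf{hub}$ or to one of the absorbing states $\mathsf{good}$ and $\mathsf{bad}$. At all other steps the hub is absorbing.
4. Rewards are paid only in the last $R$ steps. Per step, $\mathsf{good}$ pays $1$, $\mathsf{safe}$ pays $\omega$, $\mathsf{hub}$ pays $\omega_{\rm hub}$, and other states pay $0$.

In, out, $\mathsf{hub}$, $\mathsf{good}$, $\mathsf{bad}$ and $\mathsf{safe}$ have six distinct basis vectors as features. Rooms use $\ell+1$ other coordinates, whose measures will have norm at most 2. At steps where rooms are unreachable, these coordinates keep their stage-1 measures. The remaining coordinates are zero. The normalization holds because $6+4(\ell+1)\le d$ for $d\ge20$.

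**Design Choice: The outside option.** We set $\omega$ slightly below the optimal value of the corridor. The explorer can force only about $pK$ entries. The main task is to show that it cannot induce many more.

**Design Choice: Hypercube rooms.** In the first instance, each stage hides a sign vector. Noise may attract the exploiter, but two effects limit this. When $p\le1/H$, the exploiter plays the overestimated actions itself and removes their error long before the signs can be learned. When $\lambda\ge1/H$, small features let the ridge penalty suppress the noise.

**Design Choice: Rare tests.** In the second instance, each profitable action has a common, weak version and a rare, strong version. Unweighted regression lets one rare sample outweigh all the common ones. That sample usually disappoints, and the exploiter then abandons both versions.

## 5 Results

### 5.1 Lower Bounds

There are absolute constants $c_0,C_0>0$ and a polynomial $K_0$ such that the next two theorems hold whenever
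$$d,H\ge C_0,\qquad p,\lambda\in(0,1],\qquad K\ge K_0(d,H,1/p,1/\lambda).\tag{1}$$

**Theorem 1.** *Assume (1), and that $p\le1/H$ or $\lambda\ge1/H$. For every explorer there is a linear MDP with*
$$\mathrm{Err}\ge c_0\sqrt{d^2H^3/(pK)}.$$

**Theorem 2.** *Assume (1) and $p\le1/H$. There is a linear MDP on which every explorer, even one that knows the MDP, has*
$$\mathrm{Reg}\ge c_0\sqrt{dH^4K/p}.$$

The DEXR analysis takes $\lambda=1$, for which Theorem 1 covers every $p$. Both theorems cover $p=1/H$, the endpoint of the decay schedule proposed for DEXR.

### 5.2 A Matching Explorer

Let $\mathfrak A$ be LSVI-UCB++ (He et al., 2023), restarted on blocks of doubling length. Put $D=\lceil16\log(eK)/p\rceil$.

**Algorithm 1: Learn or Follow**

1. In a free episode, run the next episode of $\mathfrak A$. Give $\mathfrak A$ only its own data.
2. In any other episode, continue with $\pi_k$ after taking control.
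3. Return the policy of a uniformly chosen one of the first $\lfloor K/D\rfloor$ free episodes. If this is not possible, return any policy.

**Theorem 3.** *In every linear MDP with known rewards, and for all $p,\lambda\in(0,1]$, Algorithm 1 has*
$$\mathrm{Err}=\tilde O\Big(\sqrt{\tfrac{d^2H^3}{pK}}+\tfrac{d^7H^8}{pK}\Big).$$
*If $p\le1/2$, it also has*
$$\mathrm{Reg}=\tilde O\Big(\sqrt{(d^2H^3+dH^4)K/p}+\sqrt{d^2H^4K}+d^7H^8/p\Big).$$

**Corollary 4.** *Assume (1), with $K_0$ enlarged if necessary. If $p\le1/H$ or $\lambda\ge1/H$, the minimax value of $\mathrm{Err}$ is $\tilde\Theta(\sqrt{d^2H^3/(pK)})$. If $p\le1/H$, the minimax value of $\mathrm{Reg}$ is*
$$\tilde\Theta\Big(\sqrt{(d^2H^3+dH^4)K/p}\Big).$$

*Proof.* Returning a uniformly chosen $\pi_k$ gives $\mathrm{Err}=\mathrm{Reg}/K$, so Theorem 1 also bounds the regret. For $p\le1/H$ we have $d^2H^4\le d^2H^3/p$. Now combine the three theorems. ∎

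Setting $\mathrm{Err}$ or $\mathrm{Reg}/K$ equal to $\epsilon$ gives the episode counts in the abstract. In comparing them with Theorem 5.3 of the DEXR paper, we read that bound as a count of episodes, as its derivation suggests. Theorem 2 also shows that the $p$-free regret bound stated in Theorem B.12 of that paper cannot hold uniformly in $p$.

## 6 Conclusion & Discussion

For $p\le1/H$ and under (1), no explorer improves the powers of $H$, $1/p$ or $1/\epsilon$ in the DEXR guarantee at fixed $d$. All of the available gain is in the dependence on $d$, and Algorithm 1 attains it.

We do not determine the minimax regret for $p>1/H$, or the minimax error when both $p>1/H$ and $\lambda<1/H$. Theorem 2 concerns the average exploitation policy, not a selected iterate. Both lower bounds concern the pooled, unweighted fit of Section 3, and a different fitting rule may avoid them.

## References

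Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. DEXR: A unified approach towards environment agnostic exploration. Manuscript.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

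D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, and W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*, 2023.

H. Zhang, Z. Zheng, and L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.

X. Zhang, S. K. Bharti, Y. Ma, A. Singla, and X. Zhu. The sample complexity of teaching-by-reinforcement on Q-learning. *AAAI*, 2021.

D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

## A Counting Entries

In Appendices A–C, $O_\star(\cdot)$ hides a polynomial in $d,H,1/p,1/\lambda,\log K$. For fixed $a>0$, a term $O_\star(N^{-a})$ falls below any prescribed inverse polynomial in $d,H,1/p,1/\lambda$ once $K$ exceeds a polynomial in these quantities. We use this finitely many times, which defines $K_0$. The letter $C$ denotes absolute constants.

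Values are measured in units of $R\ge H/2$. Thus the fitted values $\hat V=V^k/R$ lie in $[0,2]$.

An *entry* is an episode that goes in. Its *rank* is its position among the entries. It is *late* if its rank exceeds $2\delta N$. We monitor three conditions.

- **(R1)** Every $D$ consecutive episodes include at least two free ones.
- **(R2)** For every $k\ge\delta N$, at least $k/4$ of the first $k$ episodes start in $\mathsf{side}$.
- **(R3)** A condition specific to each instance, given below.

By Chernoff bounds, (R1) fails with probability at most $1/K$, and (R2) with probability at most $Ke^{-\delta N/16}$. In both instances the total failure probability will be at most $1/100$.

Stop the run at the end of the first episode $\sigma$ in which $K$ episodes are completed, $N$ entries are completed, or a condition fails. All counts refer to episodes $k\le\sigma$. For these, (R1) gives $\tau_k\ge k-D$. Hence the fit used by a late entry of rank $o$ contains at least $o-D\ge o/2>\delta N$ entries.

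Let $\mathcal W$ be the set of late entries that are not free. Whether $k\in\mathcal W$ is decided at the first step of episode $k$, and membership reveals only that $L_k\ge1$ about the delay.

**Lemma A.1.** *Every $k\in\mathcal W$ satisfies*
$$\hat V_2(\mathsf{hub})\ge\omega-O_\star(1/N).\tag{2}$$
*Moreover, if $\mathbb E|\mathcal W|\le N/20$, then $\Pr(\sigma<K)\le1/10$.*

*Proof.* The Gram matrices are block diagonal. If one of the six basis features has $n$ samples at a step, its fitted weight is $n/(n+\lambda)$ times the average target. In particular,
$$\hat V(\mathsf{bad})=0,\qquad \hat V(\mathsf{good})\le1,\qquad \hat V_{2m+2}(\mathsf{hub})\le\omega_{\rm hub}.$$
The fitted value of in is at most $\hat V_2(\mathsf{hub})$. By (R2), the fitted value of out is at least $\omega-4H/(\delta N)$. Since $\pi_k$ chose in, (2) follows.

The expected number of entries is at most $2\delta N+pK+\mathbb E|\mathcal W|\le0.08N$. Apply Markov's inequality and add the failure probability. ∎

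## B Proof of Theorem 1

### B.1 The Instance

Take $\delta=1/100$ and a small constant $\alpha$. Choose $C_0$ so that $\ell\ge\alpha^{-4}$ and $m\geq1$. The constants $C$ below do not depend on $\alpha$. Put
$$q=\frac1{4m},\quad \eta=\alpha\sqrt{q/N},\quad \Delta=\eta\ell m,\quad \omega_0=1-(1-q)^m.$$
Set $\omega=\omega_0+\Delta/8$ and $\omega_{\rm hub}=0$. For $K\ge K_0$ we have $\eta\ell\le q/2$. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\{\pm1\}^\ell$.

With probability $1/2$, the hub selects the *choice room*. Otherwise it selects a *forced room* indexed by a uniform $a\in\{\pm1\}^\ell$. There, every action has the feature that $a$ has in the choice room. At stage $j$, playing $a$ leads to $\mathsf{good}$ with probability $q+\eta a^\top\theta_j$, and to $\mathsf{hub}$ otherwise.

The feature of $a$ is $(1/2,\zeta a)$, where:

- **Case 1** ($\lambda\ge1/H$): $\zeta=\eta$.
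- **Case 2** (otherwise, so $p\le1/H$): $\zeta=1/(2\sqrt\ell)$.

Writing $\mathbf 1_s$ for a point mass, the measures are $2q\mathbf 1_{\sf good}+2(1-q)\mathbf 1_{\sf hub}$ and $(\eta/\zeta)\theta_{ji}(\mathbf 1_{\sf good}-\mathbf 1_{\sf hub})$.

A policy that enters and plays $a_1,\dots,a_m$ in the choice rooms has value
$$1-\prod_j\Big(1-q-\tfrac\eta2a_j^\top\theta_j\Big).$$
Every partial product is at least $1/2$. So the optimal value at $\mathsf{fork}$ is at least $\omega_0+\Delta/4$, and this policy loses at least $\frac\eta4\sum_j(\ell-a_j^\top\theta_j)$. Going out loses at least $\Delta/8$. Thus every policy satisfies
$$J^\star-J(\pi)\ge\frac{R\eta}{32}\sum_j(\ell-a_j^\top\theta_j).\tag{3}$$

Write $\psi(a)=(1,a)$. Condition **(R3)** says that, at each stage, the samples from the first $\lceil\delta N\rceil$ entries satisfy
$$\textstyle\sum\psi\psi^\top\succeq(\delta N/8)I.$$
Each entry reaches a forced room of that stage with conditional probability at least $1/4$. Its contribution therefore has conditional mean $\succeq I/4$. Entrywise Azuma bounds show that (R3) fails with probability $O_\star(1/N)$.

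### B.2 The Stopped Run Reveals Little

Let $\mathcal D$ be the transcript up to $\sigma$, including the delays and the explorer's random seed.

**Lemma B.1.** *For any $\mathcal D$-measurable matrix $0\preceq M\preceq I$ and vector $b\in[-1,1]^\ell$,*
$$\mathbb E\,\theta_j^\top M\theta_j\le2\,\mathbb E\operatorname{tr}M+64\alpha^2\ell,\qquad \mathbb E|b^\top\theta_j|\le9\alpha\ell.$$

*Proof.* Flipping one sign changes the success probability of at most $N$ observed transitions, each by $2\eta$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the two laws of $\mathcal D$ have divergence at most $16N\eta^2/q=16\alpha^2$. Independence of the signs gives
$$I(\theta_j;\mathcal D)\le\sum_iI(\theta_{ji};\mathcal D\mid\text{all other signs})\le16\alpha^2\ell.$$
For fixed $M$, uniform $\theta$ and standard Gaussian $g$,
$$\mathbb Ee^{\theta^\top M\theta/4}=\mathbb Ee^{\theta^\top M^{1/2}g/\sqrt2}\le\mathbb Ee^{g^\top Mg/4}=\det(I-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.$$
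The Donsker–Varadhan inequality now gives $\mathbb E[\theta_j^\top M\theta_j/4-\operatorname{tr}M/2]\le I(\theta_j;\mathcal D)$. This is the first claim. For the second, take $M=bb^\top/\ell$. ∎

### B.3 The Exploiter Rarely Enters

Fix $k\in\mathcal W$. Let $a_j^k$ be the action of $\pi_k$ in the choice room of stage $j$. Index the stage-$j$ samples by $s$, and let $y_s$ indicate a move to $\mathsf{good}$. The ridge prediction of this indicator is
$$\hat P_j^k(a)=\psi(a)^\top\Lambda^{-1}\sum_s\psi_sy_s,\qquad \Lambda=\Gamma+\sum_s\psi_s\psi_s^\top,$$
where $\Gamma=\lambda\operatorname{diag}(4,\zeta^{-2},\dots,\zeta^{-2})$. By (R3), the ridge prediction of the constant 1 is $1-4\lambda\psi(a)^\top\Lambda^{-1}(1,0,\dots,0)^\top=1+O_\star(1/N)$.

The actual targets are $v+(\gamma-v)y_s$, with $v=\hat V_{2j+2}(\mathsf{hub})\in[0,2]$ and $\gamma=\hat V_{2j+2}(\mathsf{good})\in[0,1]$. No room has a larger fitted value than the choice room. Hence
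$$\hat V_{2j}(\mathsf{hub})\le q+(1-q)v+2|\hat P_j^k(a_j^k)-q|+O_\star(1/N).$$
Unrolling this and using (2), we obtain
$$\sum_j|\hat P_j^k(a_j^k)-q|\ge\Delta/20\qquad(k\in\mathcal W).\tag{4}$$

**Lemma B.2.** *For each $j$, $\ \mathbb E\sum_{k\in\mathcal W}|\hat P_j^k(a_j^k)-q|\le C\alpha\eta\ell N$.*

*Proof.* Write $y_s=q+\eta a_s^\top\theta_j+\xi_s$. Given the signs, the $\xi_s$ are martingale differences with conditional variance at most $2q$.

**Case 1.** Fix a rank. We work on the $\mathcal D$-measurable event that the entry of this rank exists and lies in $\mathcal W$, and set all quantities to zero outside it. Its fit has $n\in[\delta N/8,N]$ samples at stage $j$. Let $A$ be the matrix with rows $a_s^\top$. Doob's maximal inequality gives
$$\mathbb E|\mathbf 1^\top\xi|\le C\sqrt{qN},\qquad \mathbb E\|A^\top\xi\|\le C\sqrt{qN\ell}.$$

We have $\hat P_j^k(a)=\hat q+\eta a^\top\hat\theta$, where $(\hat q,\hat\theta)$ minimizes
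$$\|y-\hat q\mathbf 1-\eta A\hat\theta\|^2+4\lambda\hat q^2+\lambda\|\hat\theta\|^2.$$
Put $\Pi=I-\mathbf 1\mathbf 1^\top/(n+4\lambda)$, $B=\eta^2A^\top\Pi A/\lambda$ and $M=(I+B)^{-1}B$. The normal equations give
$$\hat q=\frac{\mathbf 1^\top(y-\eta A\hat\theta)}{n+4\lambda},\qquad \hat\theta=M\theta_j+\frac\eta\lambda(I+B)^{-1}A^\top\Pi(\xi+q\mathbf 1).$$

Since $q\le C\lambda$, we have $\operatorname{tr}M\le\eta^2N\ell/\lambda\le C\alpha^2\ell$. Lemma B.1 and $M^2\preceq M$ then give $\mathbb E\|M\theta_j\|\le C\alpha\sqrt\ell$. Also,
$$\|A^\top\Pi(\xi+q\mathbf 1)\|\le\|A^\top\xi\|+\sqrt\ell\,|\mathbf 1^\top\xi|+4\lambda q\sqrt\ell.$$
Therefore $\mathbb E\|\hat\theta\|\le C\alpha\sqrt\ell$. Finally,
$$\max_a|\hat P_j^k(a)-q|\le2\eta\sqrt\ell\,\|\hat\theta\|+\eta\,|\mathbf 1^\top A\theta_j|/n+(|\mathbf 1^\top\xi|+4)/n.$$
By Lemma B.1, the right side has mean at most $C\alpha\eta\ell+C\eta/\alpha\le C\alpha\eta\ell$. Sum over the ranks.

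**Case 2.** Let $\Lambda_s$ include the first $s$ samples of stage $j$. Put
$$Z_s=\sum_{i\le s}\psi_i\xi_i-\Gamma(q,\eta\theta_j),\qquad \Phi_s=Z_s^\top\Lambda_s^{-1}Z_s.$$
The error in predicting the mean of sample $s$ from all earlier samples is $e_s=\psi_s^\top\Lambda_{s-1}^{-1}Z_{s-1}$. With $u_s=\psi_s^\top\Lambda_{s-1}^{-1}\psi_s$, the Sherman–Morrison formula gives
$$\Phi_s-\Phi_{s-1}=\frac{-e_s^2+2e_s\xi_s+u_s\xi_s^2}{1+u_s}.$$

Start summing after the entry of rank $\lceil\delta N\rceil$, on the event that the run continues past it. By (R3), all later samples have $u_s\le C\ell/N\le1$. The starting potential has mean at most $(C/N)(qN\ell+\ell^2)\le Cq\ell$. Since $\Phi\ge0$ and there are at most $N$ samples, the later samples satisfy
$$\mathbb E\sum_se_s^2\le Cq\ell.$$

For $k\in\mathcal W$, let $e^{(k)}$ be the prediction error at $a_j^k$ based on all episodes before $k$. Given the past and $k\in\mathcal W$, we have $L_k\ge2m+1$ with probability $(1-p)^{2m}\ge1/2$. So with probability at least $1/8$, episode $k$ plays $a_j^k$ in the choice room and produces a sample with $e_s=e^{(k)}$. Thus $\mathbb E\sum_{\mathcal W}(e^{(k)})^2\le Cq\ell$. By Cauchy–Schwarz and $\sqrt\ell\ge\alpha^{-2}$,
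$$\mathbb E\sum_{k\in\mathcal W}|e^{(k)}|\le C\sqrt{q\ell N}\le C\alpha\eta\ell N.$$

It remains to account for the lag of the fit. By (R3), predictions have size at most $C\ell$. One more sample changes the prediction at $a$ by $\psi(a)^\top\Lambda_s^{-1}\psi_s$ times a residual, which is $O_\star(1/N)$. The fit omits fewer than $D$ samples, so
$$|\hat P_j^k(a_j^k)-q|\le\eta|\theta_j^\top a_j^k|+|e^{(k)}|+O_\star(1/N).$$
Apply Lemma B.1 to the first term, rank by rank, and sum. ∎

### B.4 Completing the Proof

By (4) and Lemma B.2, $\mathbb E|\mathcal W|\le C\alpha N$. Choose $\alpha\le1/100$ so that this is at most $N/20$. Lemma A.1 gives $\Pr(\sigma=K)\ge0.9$.

Let $\hat a_j$ be the choice-room actions of $\hat\pi$. The vector $\hat a_j\mathbf 1\{\sigma=K\}$ is $\mathcal D$-measurable, so Lemma B.1 gives $\mathbb E[\ell-\hat a_j^\top\theta_j]\ge(0.9-9\alpha)\ell$. By (3), the error averaged over the signs is at least
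$$R\eta\ell m/40\ge c_0\sqrt{d^2H^3/(pK)}.$$
Some choice of signs attains this bound. ∎

## C Proof of Theorem 2

### C.1 The Instance

Let $\kappa$ be a small constant. The constants $C$ do not depend on $\kappa$, but $O_\star$ may. Put
$$\delta=\kappa^4,\quad \rho=\frac1{\kappa^3N},\quad \eta=\sqrt{\frac{\kappa\ell}{16N}},\quad \Delta=\kappa\eta m.$$
Set $\omega_{\rm hub}=\kappa/2$ and $\omega=\kappa/2+\Delta/10$. Take $C_0\ge20/\delta$.

For $i=1,\dots,\ell$, the hub selects the *common room* $x_i$ with probability $1/(2\ell)$ and the *rare room* $x_i'$ with probability $\rho$. Otherwise it selects the room $x_0$.

The room coordinates are basis vectors $\mathbf u,\mathbf v_1,\dots,\mathbf v_\ell$. The measure of $\mathbf u$ is $\mathbf 1_{\sf hub}$. The measure of each $\mathbf v_i$ is $\kappa\mathbf 1_{\sf good}+(1-\kappa)\mathbf 1_{\sf bad}$.

In $x_i$ and $x_i'$, an action means *try* if its first coordinate is $+1$, and *pass* otherwise. In $x_0$, every action means pass.

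- A pass has feature $\mathbf u$.
- A try in $x_i$, called a *common try*, has feature $(1-\eta)\mathbf u+\eta\mathbf v_i$.
- A try in $x_i'$, called a *test*, has feature $\mathbf v_i$. It *succeeds* if it leads to $\mathsf{good}$.

Entering and trying in exactly the common rooms has value
$$\frac\kappa2+\frac\kappa2\big(1-(1-\eta/2)^m\big)\ge\frac\kappa2+\frac\Delta5.$$
Hence every policy that goes out at $\mathsf{fork}$ satisfies
$$J^\star-J(\pi)\ge R\Delta/20.\tag{5}$$

Condition **(R3)** has four parts, imposed at every stage. The first three concern the first $t$ entries, for every $t\in[\delta N,N]$.

- (a) Room $x_0$ is visited at least $t/4$ times, and each common room at most $t/\ell$ times.
- (b) The rare rooms are visited at most $N^{1/4}$ times in total.
- (c) If there are $n_i$ common tries in $x_i$, the numbers that lead to $\mathsf{good}$ and $\mathsf{bad}$ are within $N^{1/3}$ of $\eta\kappa n_i$ and $\eta(1-\kappa)n_i$.
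- (d) No rare room is visited in two episodes at most $D$ apart.

Each entry reaches every stage with conditional probability at least $1-m(\eta+\ell\rho)\ge0.9$, so Azuma's inequality handles (a). Markov's inequality handles (b). Doob's inequality handles (c), since the variances are at most $\eta N$. Part (d) fails with probability at most $m\ell ND\rho^2$. In total, (R3) fails with probability $O_\star(N^{-1/6})$.

Below, $\varepsilon$ denotes any term of order $O_\star(N^{-1/6})$.

### C.2 The Shape of the Fit

A *cell* is a pair $(j,i)$ of a stage and a room index. It is *active* in episode $k$ if $\pi_k$ tries in $x_i$ at stage $j$.

Fix $k\in\mathcal W$ and a stage $j$. Let $U$ and $W_i$ be the fitted weights of $\mathbf u$ and $\mathbf v_i$, in units of $R$. Suppose that the fit contains $t$ entries. At this stage, let it contain $n_0$ passes and, for each $i\geq1$, $n_i$ common tries and $t_i$ tests, of which $F_i$ succeeded.

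**Lemma C.1.** *The following hold.*

1. *$W_i\le2$. If $t_i\ge1$, then $W_i\le F_i/t_i+\kappa/4$.*
2. *The policy $\pi_k$ makes the same choice in $x_i$ and $x_i'$. It passes if $t_i\ge1$ and $F_i=0$.*
3. *We have*
$$\hat V_{2j}(\mathsf{hub})\le\hat V_{2j+2}(\mathsf{hub})+\eta\Big[\frac{8\kappa}t\sum_{i\ge1}n_i+\frac4\ell\sum_{i\text{ active}}W_i+\varepsilon\Big].$$

*Proof.* Put $v=\hat V_{2j+2}(\mathsf{hub})$, $\gamma=\hat V_{2j+2}(\mathsf{good})\in[0,1]$ and $z=(1-\eta)(U-v)/\eta$. By (c), the residuals of the common tries in $x_i$ sum to
$$\mathrm{res}_i=\eta n_i(\kappa\gamma-z-W_i)+O(N^{1/3}).$$
The normal equations are
$$(\lambda+t_i)W_i=F_i\gamma+\eta\,\mathrm{res}_i,\qquad \lambda U=n_0(v-U)+(1-\eta)\sum_{i\ge1}\mathrm{res}_i.$$
Define
$$f_i=\frac{F_i\gamma}{\lambda+t_i}\in[0,1],\qquad b_i=\frac{\lambda+t_i}{\lambda+t_i+\eta^2n_i}\in(0,1].$$
The first equation gives
$$W_i=b_if_i+(1-b_i)(\kappa\gamma-z)+\varepsilon.\tag{6}$$
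Substitute this into the second equation and use $n_0\ge t/4\ge\delta N/4$. We get
$$z=\frac{\sum_{i\ge1}n_ib_i(\kappa\gamma-f_i)}{(n_0+\lambda)/(1-\eta)^2+\sum_{i\ge1}n_ib_i}+\varepsilon.$$
Consequently,
$$-1-\varepsilon\le z\le\kappa\min\Big\{1,\frac4t\sum_{i\ge1}n_i\Big\}+\varepsilon.\tag{7}$$
Thus $\kappa\gamma-z\le1+\kappa+\varepsilon$. If $t_i\ge1$, then (a) gives $1-b_i\le\eta^2n_i\le\kappa/16$. Part 1 now follows from (6).

Next we show, by downward induction on $j$, that $U$ and $\hat V_{2j}(\mathsf{hub})$ both equal $\kappa/2+O_\star(N^{-1/2})$. At least $t/4$ entries end in the hub, so $\hat V_{2m+2}(\mathsf{hub})=\kappa/2+O_\star(1/N)$. At stage $j$, (7) gives $U=v+O(\eta)$. Every room has fitted value at least $U$, and every room that is not rare has fitted value at most $U+2\eta$. By (b), rare rooms have weight $O_\star(N^{-3/4})$ in the hub's average. This completes the induction.

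In particular, $U$ lies strictly inside the clipping range. In both $x_i$ and $x_i'$, the comparison of try and pass is therefore decided by the sign of $W_i-U$. Ties are broken in the same way in both rooms. If $t_i\ge1$ and $F_i=0$, then $W_i\le\kappa/4<U$. This proves part 2.

Finally, the fitted value of $x_i$ is $U$ if the cell is inactive, and at most $U+\eta W_i$ if it is active. By (a), its weight in the hub's average is at most $4/\ell$. Together with (b) and (7), this gives part 3. ∎

### C.3 Few Cells Stay Attractive

Call an entry *exceptional* if it is not late or has $L_k\le2m$. Every other entry belongs to $\mathcal W$, and the exploiter controls all its stages. Since $mp\le\delta$, the expected number of exceptional entries is at most
$$2\delta N+pK+2mpN\le5\delta N.$$

Call a cell *spoiled* if its first test succeeds, or if its rare room is visited in an exceptional entry. This has probability at most $\kappa+5\delta N\rho=6\kappa$. So the number $S$ of spoiled cells satisfies
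$$\mathbb ES\le6\kappa m\ell.\tag{8}$$

An unspoiled cell has $F_i=0$ in every fit used up to episode $\sigma$. Indeed, its first test fails. By (d), any later visit to its rare room before episode $\sigma$ uses a fit that contains this test. The exploiter controls that visit and passes, by Lemma C.1.

For $k\in\mathcal W$, call an active cell *hot* if $t_i=0$ or $F_i>2\kappa t_i$. Let $X_k$ be the number of hot cells. An active cell that is not hot has $1\le F_i\le2\kappa t_i$. It is therefore spoiled and has $W_i\le3\kappa$. Summing over all stages,
$$\#\{\text{active cells}\}\le X_k+S,\qquad \sum_{\text{active cells}}W_i\le2X_k+3\kappa S.\tag{9}$$

An episode in $\mathcal W$ tests a given hot cell with conditional probability at least $\rho/2$. The successive test outcomes of a cell are independent Bernoulli$(\kappa)$ variables. Let $F(n)$ count the successes among the first $n$.

By (d), a test made before episode $\sigma$ uses a fit containing all earlier tests of that cell. So if the cell is hot, this is test number $n+1$ for some $n$ with $n=0$ or $F(n)>2\kappa n$. Allow one further test in episode $\sigma$. By a Chernoff bound, the expected number of tests made while the cell is hot is at most
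$$2+\sum_{n\ge1}e^{-\kappa n/3}\le5/\kappa.$$
Hence
$$\mathbb E\sum_{k\in\mathcal W}X_k\le\frac{10m\ell}{\kappa\rho}=10\kappa^2m\ell N.\tag{10}$$

Let $T$ be the total number of common tries. An exceptional entry contributes at most $m$. Any other entry contributes, in conditional mean, at most $1/\ell$ times the number of active cells. By (8)–(10),
$$\mathbb ET\le C\kappa mN.\tag{11}$$

### C.4 Completing the Proof

Let $k\in\mathcal W$ have rank $o_k$, so that its fit has $t\ge o_k/2$. Sum part 3 of Lemma C.1 over the stages and compare with (2). Using (9), we obtain
$$\frac{\kappa m}{20}\le\frac{16\kappa T}{o_k}+\frac4\ell(2X_k+3\kappa S).$$
Now sum over $\mathcal W$, using $|\mathcal W|\le N$ and $\sum_{\mathcal W}1/o_k\le C\log(1/\kappa)$. Take expectations and apply (8), (10) and (11). This gives
$$\mathbb E|\mathcal W|\le C\kappa\log(1/\kappa)N.$$
Choose $\kappa$ so that this is at most $N/20$. Lemma A.1 gives $\Pr(\sigma<K)\le1/10$.

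If $\pi_k$ goes in at $\mathsf{fork}$, episode $k$ is an entry with conditional probability at least $(1-p)/2\ge1/4$. The stopped run has at most $N$ entries. So the expected number of $k\le K$ for which $\pi_k$ goes in is at most $4N+K/10$.

Since $N\le K/(\delta H)+1\le K/10$, this number is at most $K/2$. By (5),
$$\mathrm{Reg}\ge KR\Delta/40\ge c_0\sqrt{dH^4K/p}.$$
The instance is fixed, and nothing was assumed about the explorer's knowledge. ∎

## D Proof of Theorem 3

Values are now in their original units. The free episodes form a run of $\mathfrak A$, which we extend beyond episode $K$ for the analysis. Run each block with failure probability $1/(K+1)^2$. By Lemma E.1, the expected regret of its first $n\le K$ episodes is at most
$$\mathcal R(n)=\tilde O(\sqrt{d^2H^3n}+d^7H^8).$$
With $n=\lfloor K/D\rfloor\ge1$, condition (R1) gives $\mathrm{Err}\le\mathcal R(n)/n+H/K$. If $K<D$, the claimed bound is trivial. This proves the first statement.

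**Concentration.** Comparing with $w=0$ shows that $\|w_h^k\|\le2H\sqrt{K/\lambda}$. So every $V_h^k$ belongs to
$$\mathcal V=\Big\{\max_a\mathrm{clip}_{[0,H]}(\phi(\cdot,a)^\top w):\ \|w\|\le2H\sqrt{K/\lambda}\Big\}.$$
At scale $\sqrt\lambda/K$, this class has log covering number $\tilde O(d)$.

Let $\Lambda_h^k$ be the regularized Gram matrix of the fit. Put $\bar w=\vartheta_h+\int V_{h+1}^k\,d\mu_h$, so that $\|\bar w\|\le2H\sqrt d$, and let $e_h^k=w_h^k-\bar w$. Then
$$\Lambda_h^ke_h^k=-\lambda\bar w+\sum_{\tau\le\tau_k}\phi_h^\tau\big(V_{h+1}^k(s_{h+1}^\tau)-\mathbb P_hV_{h+1}^k(s_h^\tau,a_h^\tau)\big).$$
Apply Lemma E.2, and Azuma's inequality over the cover. There is $\beta=\tilde O(H\sqrt d)$, with $\beta\ge H$, such that (R1) and the following hold with probability at least $1-2/K$.

- (i) $\|e_h^k\|_{\Lambda_h^k}\le\beta$ for all $k,h$.
- (ii) For all $n\le K$, $h\le H$ and $V\in\mathcal V$, the sum of $(V_h^\star-V)_+(s_h)$ over the first $n$ free episodes is within $\beta\sqrt n$ of the sum of its one-step conditional means.

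The failure event contributes $O(H\beta)$ to the bounds below. Following Song et al. (2023), write $\hat J_k=\mathbb E_\nu V_1^k$ and split
$$J^\star-J(\pi_k)=(J^\star-\hat J_k)+(\hat J_k-J(\pi_k)).$$

**Underestimation.** Put $u_h=(V_h^\star-V_h^k)_+$ and $\mathrm{gap}_h=V_h^\star-Q_h^\star$. Since $Q_h^\star\le H$, clipping cannot increase $(Q_h^\star-\phi^\top w_h^k)_+$. So for all $s,a$,
$$u_h(s)\le\mathrm{gap}_h(s,a)+|\phi(s,a)^\top e_h^k|+\mathbb P_hu_{h+1}(s,a).$$

By (R1), the fit contains the first $n=\lfloor(k-1)/D\rfloor$ free episodes. Sum the inequality along their trajectories. At each step, (i) and Cauchy–Schwarz bound the regression terms by $\beta\sqrt n$. Using (ii) to telescope,
$$n(J^\star-\hat J_k)\le\sum_{\text{these episodes}}\sum_h\mathrm{gap}_h+2H\beta\sqrt n.$$
The gap sum is nonnegative and has mean at most $\mathcal R(n)$. Each value of $n$ occurs for at most $D$ indices $k$. The total contribution of underestimation is therefore at most
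$$DH+D\sum_{1\le n\le K/D}\Big(\frac{\mathcal R(n)}n+\frac{2H\beta}{\sqrt n}\Big)=\tilde O\Big(\sqrt{(d^2H^3+dH^4)K/p}+\frac{d^7H^8}p\Big).$$

**Overestimation.** Telescoping along $\pi_k$ and using (i),
$$\hat J_k-J(\pi_k)=\mathbb E_{\pi_k}\sum_h(Q_h^k-r_h-\mathbb P_hV_{h+1}^k)\le\beta\,\mathbb E_{\pi_k}\sum_h\min\{1,\|\phi\|_{(\Lambda_h^k)^{-1}}\}.$$
Independently of the past, episode $k$ is not free with probability $1-p\ge1/2$, and it then follows $\pi_k$ throughout. At the cost of a factor 2, we may therefore evaluate the right side on the observed trajectory.

Let $\bar\Lambda_h^k$ include all episodes before $k$. Under (R1), each increment of the log determinant is missing from at most $D$ later fits. So for each $h$, at most $Dd\log_2(1+K/\lambda)$ episodes have $\det\bar\Lambda_h^k>2\det\Lambda_h^k$. In all other episodes, $\bar\Lambda_h^k\preceq2\Lambda_h^k$. By Lemma E.3 and Cauchy–Schwarz, the total contribution of overestimation is
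$$\tilde O\big(H\beta(\sqrt{dK}+Dd)\big)=\tilde O\big(\sqrt{d^2H^4K}+d^{3/2}H^2/p\big).$$
Adding the two contributions proves the theorem. ∎

## E Auxiliary Lemmas

**Lemma E.1** (He et al., 2023, Theorem 5.1). *In a linear MDP with known rewards, LSVI-UCB++ with its prescribed parameters has regret $\tilde O(d\sqrt{H^3n}+d^7H^8)$ over $n$ episodes, with probability at least $1-7\delta'$. The hidden factor is polylogarithmic in $d,H,n,1/\delta'$.*

**Lemma E.2** (Jin et al., 2020, Lemma D.4). *Let $\phi_\tau$ be predictable with $\|\phi_\tau\|\le1$, let $s_\tau$ be adapted, and put $\Lambda_k=\lambda I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. Let $\mathcal V$ be a class of functions bounded by $H$, with sup-norm covering number $\mathcal N_\varepsilon$. With probability at least $1-\delta'$, for all $k$ and $V\in\mathcal V$,*
$$\Big\|\sum_{\tau\le k}\phi_\tau\big(V(s_\tau)-\mathbb E[V(s_\tau)|\mathcal F_{\tau-1}]\big)\Big\|_{\Lambda_k^{-1}}^2\le4H^2\Big[\frac d2\log\frac{k+\lambda}\lambda+\log\frac{\mathcal N_\varepsilon}{\delta'}\Big]+\frac{8k^2\varepsilon^2}\lambda.$$

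**Lemma E.3** (Abbasi-Yadkori et al., 2011, Lemma 11). *With $\Lambda_k$ as above,*
$$\sum_{k\le K}\min\{1,\|\phi_k\|^2_{\Lambda_{k-1}^{-1}}\}\le2\log\frac{\det\Lambda_K}{\det\Lambda_0}\le2d\log(1+K/\lambda).$$
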